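# Counting randomly placed influential features under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence that many features are influential usually comes from the histogram of marginal test statistics, but dependence alone can produce such a histogram. We show that the influential features can nevertheless be counted. Two samples of size $n$ are observed in $p$ dimensions, and the populations differ by a location shift in $p_1$ randomly placed components. The noise has variance at most one in each component, and its joint distribution is otherwise arbitrary and unknown. If the nonzero shifts lie between known multiples of $n^{-1/2}$ in size, and $p$ is polynomial in $n$, then $p_1$ can be estimated consistently throughout the range $\sqrt p\ll p_1\le p/2$. Neither end of this range can be improved. If $p_1=p^{1-\beta}$ with $\frac12<\beta<1$, the nonzero standardised shifts have a common unknown size $(2r\log p)^{1/2}$ with $r<1$, and $n$ exceeds a fixed power of $\log p$, then consistent counting is possible everywhere above the detection boundary for independent normal noise. An exact permutation test attains the same boundary.

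*Keywords:* dependence, detection boundary, permutation test, proportion of non-null effects, $U$-statistic.

## 1. Introduction

### 1.1. Motivation and summary

Hall, Jin and Miller [12] argue that genomic problems can involve thousands of weakly influential features. They estimate the number of such features by comparing marginal $p$-values with those obtained after permuting the labels. Their theory of ranking imposes moment conditions on the individual components and no condition on the dependence among them. They also observe that dependence is far less damaging when the influential features are scattered at random than when they are clumped together.

This raises a question that comes before ranking. If the influential features are scattered, and nothing is known about the dependence, can the data tell us how many there are? When $p$ is much larger than $n$ the covariance matrix cannot be estimated in operator norm. Moreover, under marginal moment conditions, linear combinations of features can have very heavy tails.

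We show that the answer is yes, in two regimes modelled on those in [12]. In each, the features can be counted down to the limit at which they become undetectable under independent normal noise.

- Theorem 1 treats effects of exact order $n^{-1/2}$, with unequal sizes and signs, when $p$ is polynomial in $n$ and $p_1\le p/2$. The error in the count is at most $\delta p_1+K\sqrt p$, where $\delta$ is arbitrarily small and $K$ does not depend on the noise distribution.
- Theorem 2 treats rarer effects that have a common size, of order $(n^{-1}\log p)^{1/2}$. It gives a consistent count and an exact permutation test.
- Theorem 3 shows that these ranges are sharp, and that random placement cannot be dropped from Theorem 1.

### 1.2. Example

Let $z$ be the vector of standardised differences between the sample means, and let $S$ be a random set of $s$ indices, with indicator vector $1_S$. Let $g\sim N(0,I)$ and $g_0\sim N(0,1)$ be independent.

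Suppose first that no feature is influential and that the noise is normal with covariance $\frac12(I+1_S1_S^T)$. Then $z$ is distributed as $(g+g_01_S)/\sqrt2$. Suppose instead that the noise is $N(0,\frac12I)$ and that each feature in $S$ has standardised effect $\tau$. Then $z$ is distributed as $g/\sqrt2+\tau1_S$.

Draw $\tau$ from the law of $g_0/\sqrt2$ conditioned on an interval $[\tau_0,\tau_1]$ that has probability $c>0$. The second law of $z$ is then at most $1/c$ times the first. Hence an estimator based on $z$ that reports more than $s/2$ features half the time in the second case does so with probability at least $c/2$ in the first. This holds even for $s=p/2$. A reliable count must therefore use more than the marginal scores.

### 1.3. Comments on the literature

For independent normal scores, the detection boundary is due to Ingster [15] and Donoho and Jin [5]. Estimation of the number of effects from independent scores has been studied by Meinshausen and Rice [19], Jin [17], Carpentier and Verzelen [3] and Brennan *et al.* [1]. Cai, Jin and Low [2] showed that equal effects can be counted whenever they can be detected. Theorem 2 obtains their conclusion without independence or normality.

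Hall and Jin [10] showed that strong dependence degrades higher criticism. They later showed [11] that known or estimable correlations with suitable decay can be exploited when the signals are randomly placed. Delaigle *et al.* [4] and Zhong *et al.* [21] treat non-normal data, and Fan *et al.* [9] remove principal factors from normal scores. Lower bounds for the number of effects under general dependence were given by Meinshausen and Bühlmann [18] and Jeng [16]. Those bounds allow for the fluctuations that dependence causes in the marginal $p$-values, and so they weaken as dependence grows. To our knowledge, earlier results that attain the independent-noise limits all restrict the joint distribution of the features.

## 2. Methodology

### 2.1. Data and algorithm

From population $\Pi_k$, for $k=0,1$, we observe $p$-vectors
$$X_i^{(k)}=\mu_0+k\mu+Z_i^{(k)},\qquad 1\le i\le n. \tag{2.1}$$
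Put $\theta=(n/2)^{1/2}\mu$, and let $p_1$ be the number of nonzero components of $\theta$. We make two assumptions.

**(A)** The $Z_i^{(k)}$ are independent copies of a vector $Z$ with $EZ_j=0$ and $EZ_j^2\le1$ for each $j$.

**(B)** The vector $\theta$ is a uniformly random permutation of a fixed vector, and is independent of the noise.

The baseline $\mu_0$ is unknown and may depend on $\mu$. We use only differences, from which it cancels. In particular,
$$W_i=(X_i^{(1)}-X_i^{(0)})/\sqrt2=n^{-1/2}\theta+\xi_i,$$
where the $\xi_i$ are copies of a symmetric vector $\xi$ with $E\xi_j^2\le1$. The algorithm has three stages.

(1) *Splitting.* Keep $W_1,\dots,W_N$ and set aside the other $n-N$ pairs, where $n-N$ is even and small relative to $n$. Differences within each population, divided by $\sqrt2$, turn these pairs into $n-N$ independent copies of $\xi$. We call them *noise vectors*. They are independent of $\theta$ and of $W_1,\dots,W_N$.

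(2) *Adjustment.* Use the noise vectors to learn to predict each feature from a blurred copy of the data vector, and subtract the predictions.

(3) *Counting.* Combine unbiased estimators of high powers of the adjusted means.

### 2.2. Method for adjusting features

We work with the first $d$ features and with tuning parameters $\rho\in(0,1)$ and $\sigma\ge1$. Put $M=\rho^{-2}$, and write $[x]$ for $x$ truncated to $[-M,M]$. To each vector that we use, attach an independent simulated vector
$$G=\sigma g+\rho g_0\mathbf 1,\qquad (g,g_0)\sim N(0,I_{d+1}),$$
where $\mathbf 1$ is the vector of ones. Given predictors $m_j:\mathbb R^d\to[-M,M]$, define
$$e_j=[\xi_j]-m_j(\xi+G),\qquad \tilde e_j=[\xi_j+G_j]-m_j(\xi+G).$$

Start with every $m_j=0$. In each round, take $\lceil\rho^{-12}\rceil$ unused noise vectors and let $\hat c_{jk}$ be the average of $e_j\tilde e_k$ over them. Flag $j$ if $\max_k|\hat c_{jk}|>2\rho$. If at most $\rho d$ indices are flagged, stop, and let $J$ be the set of unflagged indices. Otherwise, simultaneously for all flagged $j$, choose a maximising $k$ and replace $m_j(y)$ by
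$$\Big[m_j(y)+\tfrac14\rho^5\operatorname{sgn}(\hat c_{jk})\{[y_k]-m_k(y)\}\Big]. \tag{2.2}$$
If the procedure has not stopped after $\lceil4\rho^{-7}\rceil$ rounds, put $J=\emptyset$. For small $\rho$ it is enough to set aside at most $6\rho^{-19}$ pairs. Every $m_j$ is an odd function.

The adjusted data are $R_{ij}=[W_{ij}]-m_j(W_i+G_i)$, for $i\le N$. Write $(N)_k=N!/(N-k)!$. For a polynomial $f(t)=\sum_k a_kt^k$, define
$$T(f)=\sum_{j\in J}\sum_k a_k\frac{n^{k/2}}{(N)_k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}R_{i_1j}\cdots R_{i_kj}. \tag{2.3}$$

### 2.3. Methods for counting

Methods (3a) and (3b) apply when $p\le n^B$ and the nonzero $|\theta_j|$ lie in a known interval $[\tau_0,\tau_1]$. Each has an accuracy parameter $\delta$.

(3a) *Small proportions.* Put $\gamma=\min\{1/(21B),1/20\}$ and fix an integer $L\ge1+2/\gamma$. By Weierstrass's theorem there is a polynomial $f$, divisible by $t^L$, with $|f(t)-1|\le\delta$ for $\tau_0\le|t|\le\tau_1$. Fix large constants $\sigma$ and $d_0$. The *levels* are the integers $d=\lceil2^{-l}p\rceil\ge d_0$, for $l=0,1,\dots$. At level $d$, take $\rho=d^{-\gamma}$ and compute $T_d=T(f)$. Choose the smallest level at which $T_d>d^{1/2+\gamma}$, or $d=p$ if there is none. Estimate $p_1$ by $pT_d/d$.

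(3b) *Large proportions.* Here a linear adjustment is enough. Use the first $d$ features, where $d$ is a large constant, and truncate at $n^{1/8}$ instead of $M$. Let $\hat\Sigma$ be the average of $[\xi][\xi]^T$ over $2\lceil n^{3/4}\rceil$ noise vectors. Let $P$ project onto the eigenvectors of $\hat\Sigma$ whose eigenvalues exceed $\sqrt d$. Put $w=P\mathbf 1$ and $R_i=(I-P)[W_i]$.

Let $\pi$ be the triangular distribution on $[-\Omega,\Omega]$, where $\Omega=4/(\tau_0\sqrt\delta)$, and define
$$\hat F(a)=\operatorname{Re}\int\frac1d\sum_{j\le d}e^{\mathrm i xaw_j}\prod_{i\le N}\big(1+\mathrm i x\,n^{-1/2}R_{ij}\big)\,\pi(dx).$$
Estimate $p_1/p$ by $\hat\varepsilon=1-\max_a\hat F(a)$, where $a$ ranges over a grid of mesh $\delta/\Omega$ in $[-\tau_1,\tau_1]$.

(3c) *Rare effects.* Put $\lambda=\log p$, $h=1/\log\lambda$ and $L=\lceil h\lambda\rceil$. Take $d=p$, $\rho=\lambda^{-6}$ and $\sigma=\lambda^3$. For integers $1\le u\le\sqrt{2\lambda}$, define
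$$f_u(t)=e^{u^2/4}\Big(\frac{t^2}\lambda\Big)^L\sum_\pm\exp\Big\{-\frac{(t\pm u)^2}{2(1+h)^3}\Big\},\qquad \tilde f_u(t)=\frac{t^2}{\lambda}f_u(t).$$
Let $T_u$ and $\tilde T_u$ be the statistics (2.3) for the Taylor polynomials at 0, of degree $\lceil\lambda^2\rceil$, of these functions. Let $\hat u$ maximise $T_u$, and put
$$\hat\tau=(\lambda\tilde T_{\hat u}/T_{\hat u})^{1/2},\qquad \hat p_1=T_{\hat u}/f_{\hat u}(\hat\tau). \tag{2.4}$$
We set $\hat p_1=0$ unless $T_{\hat u}$ and $\tilde T_{\hat u}$ are both positive.

Exchanging the labels in the $i$th pair, and reversing $G_i$, changes the sign of $R_i$. The *permutation $p$-value* is the fraction of the $2^N$ sign changes for which $\max_uT_u$ is at least as large as its observed value.

### 2.4. Duration of algorithm

Under the conditions of Section 3, computing all the $\hat c_{jk}$ takes $O(nd^2)$ operations. The predictors are evaluated by replaying at most $n$ rounds. The inner sums in (2.3) are multiples of elementary symmetric polynomials and can be computed recursively. One run therefore takes $O(nd^2+n^2d)$ operations. The permutation $p$-value can be approximated by simulation.

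### 2.5. Discussion

Three ideas underlie the method. First, a correlation $c$ enters the covariance of the $k$th-order terms in (2.3) as $c^k$. Correlations too small to estimate are therefore harmless if we use only high orders. Expansions of this type were used by Efron [6], and $U$-statistics of the form (2.3) by He *et al.* [13].

Secondly, conditioning on a blurred copy of a vector removes its strong correlations: $E\operatorname{cov}(\xi\mid\xi+\sigma g)\preceq\sigma^2I$. See Eldan [8] and El Alaoui and Montanari [7]. We cannot estimate the conditional mean, but we need only a few of its orthogonality properties. We enforce them by truncated boosting, in the manner of Trevisan *et al.* [20]. The truncation in (2.2) is what makes marginal variances sufficient.

Thirdly, that truncation makes the predictors highly nonlinear. They are trained on $\xi$ and applied to $\xi+n^{-1/2}\theta$, and the Euclidean length of this shift can diverge. Lemma 2 shows that they nevertheless respond almost linearly, because two independent placements of the effects barely overlap. It turns the second-moment calculation familiar from lower bounds [15] into a tool for upper bounds.

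Method (3b) is more conventional. It combines factor removal [9] with a Fourier estimator of the kind used in [17].

## 3. Properties of the count

### 3.1. Main result on counting

Probabilities refer to the data, the placement and the simulated vectors.

**Theorem 1.** *Fix $B>0$, $0<\tau_0<\tau_1$ and $\delta\in(0,1)$. There are constants $K$ and $n_0$, and an estimator $\hat p_1$ built from methods (3a) and (3b), that depend only on these four quantities and have the following property. Assume (A) and (B), that $n\ge n_0$, $p\le n^B$ and $p_1\le p/2$, and that each nonzero $|\theta_j|$ lies in $[\tau_0,\tau_1]$. Then*
$$P\big(|\hat p_1-p_1|\le\delta p_1+K\sqrt p\,\big)\ge1-\delta. \tag{3.1}$$

The effects here are too weak to be identified individually, and the exponent $B$ is unrestricted. Letting $\delta$ decrease slowly gives $\hat p_1/p_1\to1$ in probability along any prescribed range $k_n\sqrt p\le p_1\le p/2$ with $k_n\to\infty$. No logarithmic factor is lost, and the convergence is uniform over all noise distributions that satisfy (A).

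### 3.2. Rare effects and permutation tests

The detection boundary for independent normal noise is
$$r_*(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta\le\frac34,\\ (1-\sqrt{1-\beta})^2,&\frac34<\beta<1.\end{cases}$$

**Theorem 2.** *Fix $\beta\in(\frac12,1)$ and $r\in(r_*(\beta),1)$. Assume (A) and (B), and that $p\to\infty$, $n\ge(\log p)^{126}$ and $p_1=\lfloor p^{1-\beta}\rfloor$. The following hold uniformly in the distribution of $Z$.*

*(i) If each nonzero $|\theta_j|$ equals $(2r\log p)^{1/2}$, then the estimator (2.4) satisfies $\hat p_1/p_1\to1$ in probability.*

*(ii) If each nonzero $|\theta_j|$ lies between $(2r\log p)^{1/2}$ and $(2\log p)^{1/2}$, then the permutation $p$-value converges to zero in probability.*

*Moreover, if $\Pi_0=\Pi_1$ then, for any sample size at which the method is defined and without moment conditions, the $p$-value is at most $\alpha$ with probability at most $\alpha$.*

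Method (3c) uses neither $\beta$ nor $r$. The dimension may be exponentially large in a small power of $n$. We have not tried to optimise the exponent 126 or any other constant. The theorems describe what is possible asymptotically, and we make no claim about performance at moderate sample sizes.

### 3.3. Limits of the results

**Theorem 3.** *Take normal noise and $\mu_0=-\mu/2$, and measure distance between laws of the data by total variation.*

*(i) Let $Z\sim N(0,I)$, assume (B), and let each nonzero $\theta_j$ equal $\tau$. Suppose either that $\tau$ is fixed and $p_1=o(\sqrt p)$, or that $p_1=\lfloor p^{1-\beta}\rfloor$ and $\tau=(2r\log p)^{1/2}$ with $\frac12<\beta<1$ and $r<r_*(\beta)$. Then the distance from the law with $\theta=0$ tends to zero.*

*(ii) For any $s\le p$ and $\tau>0$, there are two models satisfying (A) and (B), with $s$ and $p-s$ effects of absolute size $\tau$ respectively, whose distance is at most $2\Phi(\tau/2)-1$.*

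*(iii) For any fixed nonempty set $S$, there is a noise distribution satisfying (A) under which $\theta=\tau1_S$ and $\theta=0$ are at distance $2\Phi(\tau/2)-1$.*

Part (i) is classical. It shows that the order $\sqrt p$ in Theorem 1 and the boundary in Theorem 2 cannot be improved. Thus, in these two regimes, no form of dependence is worse than independence as far as the lower limit is concerned. Part (ii) shows that $p/2$ cannot be replaced by any larger multiple of $p$. Part (iii) is the clumped arrangement of [12], Section 3.3.

## 4. Properties of the adjusted features

In this section $C$ denotes an absolute constant. We assume that $\rho$ is less than a small absolute constant, and that
$$d\ge3,\qquad 1\le\sigma^2\le\rho^{-1},\qquad \log d\le\rho^{-1},\qquad n\ge\rho^{-21}. \tag{4.1}$$
In particular $N\ge(1-\rho)n$. With the final predictors held fixed, put $b_j=-E(e_jg)/\sigma\in\mathbb R^d$.

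**Lemma 1.** *With probability at least $1-1/d$ over the noise vectors and their attached $G$'s, we have $|J|\ge(1-\rho)d$,*
$$Ee_j^2\le1,\qquad \sigma\|b_j\|\le1,\qquad \rho|b_j^T\mathbf 1|\le1\qquad(j\le d), \tag{4.2}$$
*and*
$$|E(e_je_k)-\sigma^2b_{jk}|\le12\rho\qquad(j\in J,\ k\le d). \tag{4.3}$$

*Proof.* In a given round let $c_{jk}=E(e_j\tilde e_k)$. Each round uses fresh vectors, and $|e_j\tilde e_k|\le4M^2$. By Hoeffding's inequality [14], $|\hat c_{jk}-c_{jk}|>\rho$ has conditional probability at most $2\exp(-\rho^{-2}/32)$. By (4.1), the probability that this happens for some pair in some round is at most $1/d$. Suppose that it never happens.

If $j$ is updated using $k$, then $\operatorname{sgn}(\hat c_{jk})c_{jk}>\rho$. The outer truncation in (2.2) can only move $m_j$ closer to $[\xi_j]$. With $a=\rho^5/4$, the update therefore reduces $Ee_j^2$ by at least
$$2a\rho-4a^2M^2=\rho^6/4.$$
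Initially $Ee_j^2\le1$, so there are at most $4\rho^{-6}d$ updates in total. A round that does not stop makes more than $\rho d$ updates. Hence the procedure stops in time, $|J|\ge(1-\rho)d$, and $|c_{jk}|\le3\rho$ for $j\in J$ and all $k$.

Bessel's inequality gives $\sigma\|b_j\|\le1$. The variable $g_0-(\rho/\sigma)\mathbf 1^Tg$ is uncorrelated with $G$, and so is independent of $(\xi,G)$. It follows that $\rho b_j^T\mathbf 1=-E(e_jg_0)$, which completes (4.2).

Write $\tilde e_k=e_k+G_k+\eta_k$. Then $|\eta_k|\le|G_k|$, and $\eta_k=0$ unless $|\xi_k|$ or $|G_k|$ exceeds $M/2$. Therefore
$$E\eta_k^2\le4M^{-2}(EG_k^2+EG_k^4)\le56\rho^2.$$
Now (4.3) follows from the identity
$$E(e_je_k)=c_{jk}+\sigma^2b_{jk}-\rho E(e_jg_0)-E(e_j\eta_k).\qquad\square$$

For the rest of this section, $\theta\in\mathbb R^d$ is a uniformly permuted vector with $s$ nonzero entries, each at most $\tau$ in absolute value, where $\tau\ge1$. Put $\nu=n^{-1/2}\theta$, and assume that
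$$\omega:=\tau^2(s^2/d+\log d)\le\rho^{-3}. \tag{4.4}$$
Write $E_\theta$ for expectation given $\theta$ and the predictors.

**Lemma 2.** *Let $F(\xi,g_0,g)$ be any function, not depending on $\theta$, with $EF^2\le1$. Put*
$$\Delta_1=E_\theta F(\xi,g_0,g+\nu/\sigma)-EF,\qquad \Delta_2=\Delta_1-\nu^TE(Fg)/\sigma.$$
*For $l=1,2$, with probability at least $1-d^{-4}$ over $\theta$,*
$$|\Delta_l|\le C\{\omega/(n\sigma^2)\}^{l/2}.$$

*Proof.* By a change of measure, $\Delta_l=\langle F,K_{l,\nu}\rangle$ in $L^2$, where
$$K_{1,\nu}=\exp\Big(\frac{\nu^Tg}\sigma-\frac{\|\nu\|^2}{2\sigma^2}\Big)-1,\qquad K_{2,\nu}=K_{1,\nu}-\frac{\nu^Tg}\sigma.$$
Let $\nu'$ be an independent copy of $\nu$, and put $x=\nu^T\nu'/\sigma^2$. Then $\langle K_{l,\nu},K_{l,\nu'}\rangle$ equals $e^x-1$ when $l=1$, and $e^x-1-x$ when $l=2$. In both cases its modulus is at most $|x|^le^{|x|}$. For even $k$, the Cauchy–Schwarz inequality in the $k$th tensor power of $L^2$ gives
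$$E\Delta_l^k=\langle F^{\otimes k},EK_{l,\nu}^{\otimes k}\rangle\le\big\{E\langle K_{l,\nu},K_{l,\nu'}\rangle^k\big\}^{1/2}\le\big\{E(|x|^le^{|x|})^k\big\}^{1/2}. \tag{4.5}$$

Let $H$ be the size of the intersection of the supports of $\nu$ and $\nu'$. Put $\Lambda=s^2/d$ and $\kappa=\tau^2/(n\sigma^2)$, so that $|x|\le\kappa H$. Comparison of the hypergeometric and binomial distributions [14] gives $Ee^H\le e^{2\Lambda}$. Hence $P(H>2\Lambda+y)\le e^{-y}$, and $\|H\|_{4k}\le2\Lambda+4k$.

Take $k=2\lceil2\log d\rceil$. By (4.1) and (4.4), $\kappa(\Lambda+k)\le\frac12$, so $\|e^{\kappa H}\|_{2k}\le e^{2\kappa\Lambda}\le e$. Hölder's inequality and (4.5) now give $\|\Delta_l\|_k\le C\{\kappa(\Lambda+k)\}^{l/2}$. Finally, $P(|\Delta_l|>e\|\Delta_l\|_k)\le e^{-k}\le d^{-4}$. $\square$

Define $t_j=\sqrt n\,E_\theta R_{1j}$.

**Lemma 3.** *There is an event $\mathcal E$, determined by $\theta$ and the training stage and having probability at least $1-C/d$, on which the conclusions of Lemma 1 hold and, for all $j$,*
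$$|t_j-\theta_j|\le C\sqrt\omega/\sigma,\qquad |t_j-\theta_j+b_j^T\theta|\le\rho. \tag{4.6}$$
*On $\mathcal E$, for all $j$ and $k$, both $E_\theta(R_{1j}R_{1k})$ and $\operatorname{cov}_\theta(R_{1j},R_{1k})$ are within $\rho$ of $E(e_je_k)$.*

*Proof.* Condition on predictors for which Lemma 1 holds; they are independent of $\theta$. Apply Lemma 2 to all the functions $e_j$ and $e_je_k/(4M^2)$, and take a union bound.

Replacing $g$ by $g+\nu/\sigma$ turns $e_j$ into $R_j'=[\xi_j]-m_j(\xi+\nu+G)$. By oddness and symmetry, $Ee_j=0$. Hence
$$|\sqrt nE_\theta R_j'|\le C\sqrt\omega/\sigma,\qquad |\sqrt nE_\theta R_j'+b_j^T\theta|\le C\omega/\sqrt n\le C\rho^7,$$
and
$$|E_\theta(R_j'R_k')-E(e_je_k)|\le CM^2\sqrt{\omega/n}\le C\rho^5.$$

The difference $R_{1j}-R_j'=[\xi_j+\nu_j]-[\xi_j]$ is at most $|\nu_j|\le\rho^9$ in modulus. Its mean is
$$\int_0^{\nu_j}P(|\xi_j+y|<M)\,dy=\nu_j\{1+O(\rho^4)\}.$$
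Since $\tau\le\sqrt\omega\le\rho^{-3/2}$, this proves (4.6). The difference changes second moments by $O(M\rho^9)$, and the means $E_\theta R_{1j}$ are $O(\rho^9)$. This proves the last assertion. $\square$

Let $\zeta$ be a standard complex normal variable, so that $E\zeta^k\bar\zeta^l$ equals $k!$ if $k=l$ and is zero otherwise. For an entire function $f$, define
$$V_a(t)=\sum_{k\ge1}\frac{a^k|f^{(k)}(t)|^2}{k!}=E|f(t+\sqrt a\,\zeta)-f(t)|^2.$$
Put $v=1+4\rho$ and $\rho'=52\rho$.

**Lemma 4.** *Let $f$ be a real polynomial of degree at most $\rho n$. On $\mathcal E$, we have $E_\theta T(f)=\sum_{j\in J}f(t_j)$ and*
$$\operatorname{var}_\theta T(f)\le16\sigma^2\sum_{j\in J}\Big\{V_v(t_j)+\frac{f'(t_j)^2}\rho\Big\}+\Big\{\sum_{j\in J}V_{\rho'}(t_j)^{1/2}\Big\}^2. \tag{4.7}$$
*If the $R_i$ are multiplied by independent random signs, the same statements hold with every $t_j$ replaced by zero.*

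*Proof.* Expand (2.3) about the means. The $j$th summand becomes $\sum_kf^{(k)}(t_j)U_{jk}/k!$, where $U_{jk}$ is the normalised inner sum formed from the centred data. Terms of different orders are orthogonal, and
$$E_\theta(U_{jk}U_{lk})=k!\,n^k\Gamma_{jl}^k/(N)_k,$$
where $\Gamma$ is the covariance matrix of $R_1$. Put $A_{jl}=|\Gamma_{jl}|/(1-2\rho)$. Since $n^k/(N)_k\le(1-2\rho)^{-k}$,
$$\operatorname{var}_\theta T(f)\le\sum_{k\ge1}\frac1{k!}\sum_{j,l\in J}A_{jl}^k\,|f^{(k)}(t_j)f^{(k)}(t_l)|.$$

By Minkowski's inequality, the pairs with $A_{jl}\le\rho'$ contribute at most the last term of (4.7). For the other pairs, Lemma 3 and (4.3) give $A_{jl}\le4\sigma^2|b_{jl}|$. Also $A_{jl}\le v$ for every pair. By (4.2), the row sums of $A_{jl}^k$ over these other pairs are at most $16\sigma^2v^k$ for $k\ge2$, and at most $16\sigma^2/\rho$ for $k=1$. The norm of a symmetric nonnegative matrix is at most its largest row sum, and (4.7) follows.

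After random sign changes the vectors have mean zero and covariance $E_\theta(R_1R_1^T)$, to which Lemma 3 also applies. $\square$

## 5. Proofs of the theorems

### 5.1. Proof of Theorem 1

Put $\varepsilon=p_1/p$. We may assume that $p$ exceeds any given constant, since otherwise $\hat p_1=0$ satisfies (3.1) for large $K$.

*Step 1: One level of method (3a).* Condition on the unordered values of $\theta_1,\dots,\theta_d$, and suppose that $s\le9d^{1/2+\gamma}$ of them are nonzero. Their order is uniformly random. If $d_0$ is large, depending on $\sigma$ and $f$, then (4.1) and (4.4) hold and $\deg f\le\rho n$. We claim that
$$E\Big\{\Big|T_d-\sum_{j\le d}f(\theta_j)\Big|\,1_{\mathcal E}\Big\}\le C\big(s/\sigma+\sigma\sqrt d\,\big). \tag{5.1}$$
Here and in Step 2, $C$ may depend on $f$, $\tau_1$ and $\gamma$, but not on $\sigma$ or $d_0$.

Fix predictors satisfying Lemma 1, and put $\ell_j=b_j^T\theta$ and $q=s/d$. For even $k\ge2$, expand $E\ell_j^k$ according to which indices coincide. A partition of $\{1,\dots,k\}$ into $m$ blocks contributes a moment of $\theta$, of modulus at most $\tau_1^kq^m$, times a sum of products of the $b_{jl}$ over $m$ distinct indices. Inclusion–exclusion expresses that sum through products of power sums, indexed by coarser partitions. Since $q\le1$,
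$$E\ell_j^k\le C_k\sum_{\mathcal P}\prod_{I\in\mathcal P}\Big(q\Big|\sum_lb_{jl}^{|I|}\Big|\Big),$$
where $\mathcal P$ ranges over partitions. By (4.2), a singleton block contributes at most $q/\rho\le1$, and any other block at most $q/\sigma^2\le1$. Each partition has either two singletons or a larger block. Also $q^2/\rho^2\le q/\sigma^2$ for large $d_0$. Therefore
$$E\sum_{j\le d}\ell_j^k\le C_k\,s/\sigma^2. \tag{5.2}$$

On $\mathcal E$ we have $|t_j-\theta_j|\le|\ell_j|+\rho$. Let $D\ge\deg f$ be even. If $\theta_j\ne0$ then
$$|f(t_j)-f(\theta_j)|\le C(\rho+|\ell_j|+\ell_j^D),\qquad\text{and}\qquad|\ell_j|\le\sigma^{-1}+\sigma\ell_j^2.$$
If $\theta_j=0$ then, because $t^L$ divides $f$, we have $|f(t_j)|\le C(\rho^L+\ell_j^2+\ell_j^D)$. The set $J$ is independent of $\theta$, so on average it omits at most $\rho s$ influential features. By (5.2), the conditional bias of $T_d$ therefore contributes at most $C(s/\sigma+1)$ to (5.1).

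For the variance, put
$$Q=\sum_{j\le d}\big(\rho^{(L-1)/2}+|t_j|^{L-1}+t_j^{2D}\big).$$
Since $d\rho^{(L-1)/2}\le1$, (5.2) gives $E(Q1_{\mathcal E})\le C(s+1)$. We have $|f^{(k)}(t)|\le C(|t|^{(L-k)_+}+t^D)$, and
$$\rho^{(k-1)/2}|t|^{L-k}\le\rho^{(L-1)/2}+|t|^{L-1}\qquad(1\le k\le L).$$
Hence
$$\sum_jV_v(t_j)\le C(d+Q),\qquad\sum_jf'(t_j)^2\le CQ,\qquad\sum_jV_{\rho'}(t_j)^{1/2}\le C\sqrt\rho\,Q.$$
Since $(s+1)/\rho\le Cd$ and $\sqrt\rho\le1/\sigma$, Lemma 4 and Jensen's inequality complete the proof of (5.1).

*Step 2: Choice of level.* Take $\delta\le1/20$, and suppose that $\varepsilon\le\varepsilon_0:=1/(8d_0)$. Put $x_d=\varepsilon d^{1/2-\gamma}$. Let $d_*$ be the smallest level with $x_d\ge4$, or $p$ if there is none. The smallest level is less than $2d_0$, and so has $x_d\le\frac14$. Successive levels differ by a factor of at most two. Hence $x_d\le8$ for all levels $d\le d_*$.

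Let $s_d$ be the number of influential features among the first $d$. By Chebyshev's inequality, for $d\le d_*$,
$$P(|s_d-\varepsilon d|>\sqrt d\,)\le\varepsilon\le8d^{\gamma-1/2}.$$
The levels grow geometrically. So for large $d_0$, with probability at least $1-\delta$, both $|s_d-\varepsilon d|\le\sqrt d$ and $\mathcal E$ hold at every level $d\le d_*$. By (5.1), the expectation on this event of
$$\sum_{\text{levels }d\le d_*}d^{-1/2-\gamma}\Big|T_d-\sum_{j\le d}f(\theta_j)\Big|$$
is at most $C(\sigma^{-1}+\sigma d_0^{-\gamma})$. Choose $\sigma$, and then $d_0$, so that this is at most $\delta^2$. Since $|\sum_{j\le d}f(\theta_j)-s_d|\le\delta s_d$, with probability at least $1-2\delta$ we have
$$|T_d-\varepsilon d|\le\delta\varepsilon d+2\delta d^{1/2+\gamma}\qquad\text{for all levels }d\le d_*.$$

On this event the threshold is not exceeded at any level with $x_d\le\frac14$, and the chosen level is at most $d_*$. If the chosen level has $x_d>\frac14$, the relative error is at most $9\delta$. Otherwise the chosen level is $p=d_*$. In that case (5.1) and Markov's inequality bound the error by $2\delta p_1+C\sigma\sqrt p/\delta$, outside a further event of probability $\delta$.

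Replacing $\delta$ by $\delta/20$, we conclude that method (3a) has error at most $\delta p_1+K\sqrt p$, with probability at least $1-\delta/2$, whenever $\varepsilon\le\varepsilon_0$.

*Step 3: Method (3b).* We show that, for large $d$ and then large $n$,
$$P(|\hat\varepsilon-\varepsilon|>2\delta)\le\delta\qquad\text{whenever }\varepsilon\le\tfrac12. \tag{5.3}$$
Terms $o(1)$ refer to $n\to\infty$ with $d$ fixed, and are uniform over the model. Constants $C$ do not depend on $d$, and $\theta$ is restricted to its first $d$ entries.

The entries of $\hat\Sigma$ have variance $O(n^{-1/2})$. We may therefore condition on a value of $\hat\Sigma$ within $o(1)$ of its mean. Then $\operatorname{rank}P\le2\sqrt d$, and
$$t:=\sqrt nE_\theta R_1=(I-P)\theta+o(1),\qquad \Gamma:=E_\theta R_1R_1^T=(I-P)\hat\Sigma(I-P)+o(1).$$
In particular $|\Gamma_{jl}|\le2$ and $\sum_{j,l}\Gamma_{jl}^2\le2d^{3/2}$.

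Let $Y_j$ be the product over $i$ in the definition of $\hat F$. Since the rows are independent and $N/n\to1$, uniformly in $|x|\le\Omega$,
$$E_\theta Y_j=e^{\mathrm ixt_j}+o(1),\qquad E_\theta Y_j\bar Y_l=e^{\mathrm ix(t_j-t_l)+x^2\Gamma_{jl}}+o(1).$$
Thus $|\operatorname{cov}_\theta(Y_j,Y_l)|\le C|\Gamma_{jl}|+o(1)$.

The characteristic function of $\pi$ is $\varphi(y)=\{\sin(\Omega y/2)/(\Omega y/2)\}^2$. It takes values in $[0,1]$, has Lipschitz constant at most $\Omega$, and is at most $\delta$ for $|y|\ge\tau_0/2$. By the preceding bounds, $\hat F(a)$ is within $Cd^{-1/8}+o(1)$, in $L^2$, of $d^{-1}\sum_j\varphi(t_j+aw_j)$.

Let $\bar\theta$ be the average of all $p$ effects, which is not random. Then
$$t+aw=\theta+(a-\bar\theta)w-P(\theta-\bar\theta\mathbf 1)+o(1).$$
Under sampling without replacement, $\operatorname{cov}(\theta)\preceq2\tau_1^2I$, and so $E\|P(\theta-\bar\theta\mathbf 1)\|^2\le4\tau_1^2\sqrt d$. For any constants $c_j$, the average $d^{-1}\sum_j\varphi(\theta_j+c_j)$ has variance $O(1/d)$. The size of the grid does not depend on $d$. Hence, for large $d$ and $n$, with probability at least $1-\delta$, at every grid point $\hat F(a)$ is within $\delta$ of
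$$F(a)=\frac1d\sum_{j\le d}E\varphi\{\theta_1+(a-\bar\theta)w_j\}.$$

Since $\|w\|^2\le d$, the grid point nearest to $\bar\theta$ has $F(a)\ge1-\varepsilon-\delta$. On the other hand, $E\varphi(\theta_1+c)$ is at most $1-\varepsilon+\delta$ if $|c|<\tau_0/2$, and at most $\delta+\varepsilon$ otherwise. Since $\varepsilon\le\frac12$, we have $F(a)\le1-\varepsilon+\delta$ for every $a$. This proves (5.3).

*Step 4: Combination.* Run method (3b) with accuracy parameter $\delta\varepsilon_0/8$. If $\hat\varepsilon>\varepsilon_0/2$, report $p\hat\varepsilon$. Otherwise use method (3a). With probability at least $1-\delta/2$ we have $|\hat\varepsilon-\varepsilon|\le\delta\varepsilon_0/4$. In the first case this implies $\varepsilon\ge\varepsilon_0/4$, so the error is at most $\delta p_1$. In the second case it implies $\varepsilon\le\varepsilon_0$, and Step 2 applies. $\square$

### 5.2. Proof of Theorem 2

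If $\Pi_0=\Pi_1$ then, given the training stage, the $R_i$ are independent and symmetric. This proves the assertion about the level.

For the other assertions, note that (4.1) holds, and that (4.4) holds with $\omega\le C\lambda^2$. We work on $\mathcal E$, where (4.6) gives $|t_j-\theta_j|\le C\lambda^{-2}$. Constants may now depend on $r$ and $\beta$. All bounds are uniform in $u$, and they apply to $\tilde f_u$ as well as to $f_u$.

*Step 1: Bounds for $f_u$.* Let $0\le a\le1+h$ and $|t|\le2\sqrt\lambda$. Put $S=(1+h)^3$ and $a'=a(1+h)$, so that $a'/S\le1/(1+h)$. Integrating separately over the real and imaginary parts of $\zeta$ gives
$$E\Big|\exp\Big\{-\frac{(t\pm u+\sqrt a\zeta)^2}{2S}\Big\}\Big|^{2(1+h)}=\Big(1-\frac{a'^2}{S^2}\Big)^{-1/2}\exp\Big\{-\frac{(1+h)(t\pm u)^2}{S+a'}\Big\}.$$
Apply Hölder's inequality with exponents $1+h$ and $(1+h)/h$. Since $L/h=O(\lambda)$ and $\|\zeta\|_k\le C\sqrt k$, the polynomial factor in $f_u$ contributes at most $C^L=p^{o(1)}$. Hence
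$$E|f_u(t+\sqrt a\zeta)|^2\le p^{o(1)}\exp\{u^2/2-(|t|-u)^2/2\}. \tag{5.4}$$

If in addition $|t|\ge\sqrt{r\lambda}$, then directly from the definition,
$$f_u(t)=p^{o(1)}\exp\{u^2/4-(|t|-u)^2/2\}. \tag{5.5}$$
For such $t$ and complex $y$, replacing $t$ by $t+y$ multiplies the two positive summands of $f_u$ by
$$(1+y/t)^{2L}\exp\{-y(t\pm u)/S-y^2/(2S)\}.$$
Therefore
$$|f_u(t+y)-f_u(t)|\le f_u(t)\big\{\exp(C\sqrt\lambda|y|+|y|^2/2)-1\big\}. \tag{5.6}$$

If $\theta_j\ne0$, then (5.4)–(5.6) and the inequality $e^{u^2/4}\le\sqrt p$ give
$$\frac{f_u(t_j)}{f_u(\theta_j)}=1+O(\lambda^{-3/2}),\qquad V_{\rho'}(t_j)^{1/2}\le C\lambda^{-5/2}f_u(\theta_j),\qquad V_v(t_j)\le p^{1/2+o(1)}f_u(\theta_j). \tag{5.7}$$

If $|t|\le C\lambda^{-2}$, then $\|t+\sqrt{\rho'}\zeta\|_{8L+8}\le C\lambda^{-2}$. By the Cauchy–Schwarz inequality,
$$\|f_u(t+\sqrt{\rho'}\zeta)\|_2\le C\sqrt p\,(C\lambda^{-5})^L\le p^{-4}.$$
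Together with (5.4), this shows that for such $t$,
$$|f_u(t)|\le p^{-4},\qquad V_{\rho'}(t)^{1/2}\le p^{-4},\qquad V_v(t)\le p^{o(1)}. \tag{5.8}$$

*Step 2: Taylor approximation.* Let $a_k$ be the Taylor coefficients of $f_u$. Taking $t=0$ and $a=1+h$ in (5.4) gives $a_k^2\,k!\,(1+h)^k\le p^{o(1)}$. Also
$$E|t+\sqrt v\zeta|^{2k}=k!\sum_l\binom kl\frac{v^{k-l}t^{2l}}{l!}\le k!\,v^ke^{2|t|\sqrt k}.$$
For $|t|\le2\sqrt\lambda$, the Taylor remainder evaluated at $t+\sqrt v\zeta$ therefore has $L^2$ norm at most
$$p^{o(1)}\sum_{k>\lambda^2}\exp(-hk/4+2\sqrt{\lambda k})\le p^{-4}.$$
This norm only decreases if $v$ is replaced by $\rho'$ or by 0. Passing to the Taylor polynomial thus changes each of $f_u(t)$, $V_{\rho'}(t)^{1/2}$ and $V_v(t)^{1/2}$ by at most $p^{-4}$.

*Step 3: Concentration.* Put $A_u=\sum_{j\in J}f_u(\theta_j)$. We have $f'(t)^2\le V_v(t)$ and $\sigma^2/\rho=p^{o(1)}$. By Lemma 4, (5.7) and (5.8),
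$$E_\theta T_u=A_u\{1+O(\lambda^{-3/2})\}+o(1),\qquad \operatorname{var}_\theta T_u\le p^{o(1)}(p+\sqrt p\,A_u)+C\lambda^{-5}A_u^2.$$
Apply Chebyshev's inequality at $\lambda$ standard deviations to each of the $O(\sqrt\lambda)$ values of $u$. With probability tending to one,
$$|T_u-A_u|\le C\lambda^{-3/2}A_u+p^{1/2+o(1)}\qquad\text{for all }u. \tag{5.9}$$
The same holds for $\tilde T_u$, with $\tilde f_u$ in the definition of $A_u$.

Put $\psi(r)=r$ for $r\le\frac14$, and $\psi(r)=\frac12-(1-\sqrt r)^2$ for $\frac14\le r\le1$. This function is increasing, and $r>r_*(\beta)$ is equivalent to $1-\beta+\psi(r)>\frac12$. For an influential feature $j$, take the admissible $u$ nearest to $\min(2|\theta_j|,\sqrt{2\lambda})$. By (5.5), $f_u(\theta_j)\ge p^{\psi(r)-o(1)}$.

Since $J$ is independent of $\theta$, it contains $\{1-o_p(1)\}p_1$ influential features. Summing over $u$, we find that for some $c>0$,
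$$P\big(\max_uA_u\ge p^{1/2+2c}\big)\to1. \tag{5.10}$$

*Step 4: Conclusion.* By (5.9) and (5.10), the observed value of $\max_uT_u$ exceeds $p^{1/2+c}$ with probability tending to one. After random sign changes, Lemma 4 and (5.8) show that each $T_u$ has mean zero and variance at most $p^{1+o(1)}$. The maximum then exceeds $p^{1/2+c}$ with probability tending to zero. So the expected $p$-value tends to zero, which proves (ii).

For (i), write $\tau=\sqrt{2r\lambda}$. By (5.9) and (5.10), with probability tending to one we have $A_{\hat u}\ge p^{1/2+c}$, and hence
$$T_{\hat u}=A_{\hat u}\{1+O(\lambda^{-3/2})\},\qquad \tilde T_{\hat u}=\frac{\tau^2}\lambda A_{\hat u}\{1+O(\lambda^{-3/2})\}.$$
Thus $\hat\tau=\tau+O(1/\lambda)$, and (5.6) gives $f_{\hat u}(\hat\tau)/f_{\hat u}(\tau)\to1$. Finally, $A_{\hat u}/f_{\hat u}(\tau)$ is the number of influential features in $J$, which is $\{1-o_p(1)\}p_1$. $\square$

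### 5.3. Proof of Theorem 3

If $Z\sim N(0,\Sigma)$ and $\mu_0=-\mu/2$, then $n^{-1/2}\sum_{i\le n}W_i\sim N(\theta,\Sigma)$ is sufficient for $\theta$.

(i) For fixed $\tau$, let $H$ be the overlap of two independent supports. The chi-squared divergence from the law with $\theta=0$ is
$$Ee^{\tau^2H}-1\le\exp\{(e^{\tau^2}-1)p_1^2/p\}-1\to0.$$
The second case is the known lower bound for sparse normal means: when $r<r_*(\beta)$, the two error probabilities of any test have sum at least $1-o(1)$. See [5, 15], and [11] for the model with a fixed number of randomly placed effects.

(ii) Let all components of $Z$ equal one standard normal variable, and let $S$ be a uniformly random set of size $s$. The vectors $\tau1_S$ and $-\tau1_{S^c}$ both satisfy (B), and they differ by $\tau\mathbf 1$. Given $S$, the distance between the two laws is that between $N(\tau,1)$ and $N(0,1)$, namely $2\Phi(\tau/2)-1$. Averaging over $S$ cannot increase it.

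(iii) Let the components of $Z$ in $S$ equal one standard normal variable, and let the others be independent standard normal. The problem again reduces to distinguishing $N(\tau,1)$ from $N(0,1)$. $\square$
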